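# The Price of One Gradient in Decentralized Online Convex and Submodular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** One stochastic gradient per function suffices to learn concave rewards with ratio $1$, and monotone DR-submodular rewards with ratio $1-1/e$. We ask what happens when a network receives rewards of both types and is not told which is which. We determine exactly which pairs of ratios are attainable with one stochastic gradient per function. The best common ratio is $0.5419\ldots$, and ratio $1$ on the concave rewards forces ratio $0$ on the submodular ones. Every attainable pair admits regret $O(\sqrt T)$. For every other pair, the regret is linear up to a horizon exponential in the dimension. We then show that the loss disappears when the same number of gradients is spread unevenly: one gradient per function *on average* gives ratios $1-1/e$ and $1$ simultaneously. We also obtain the exact approximability of a submodular plus a concave function when only their sum can be queried.

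## 1 Introduction

Agents in a decentralized learning system often have little computing power, which motivates algorithms that evaluate a single gradient of each function. Nguyen, Thang and Trystram [1] gave one such algorithm for both convex minimization and monotone DR-submodular maximization. It has a separate update rule for each class, and the user must select the right one. Later algorithms have smaller regret, but their optimal ratios also rely on knowing the class.

A network need not be so uniform. In a recommendation system, some rewards measure coverage and are submodular, while others are negated convex losses. An agent that accesses its rewards through a gradient sampler may not know which type it has received. In this paper, we study whether one gradient still suffices in that situation.

**Problem definition.** We are given a compact convex set $\mathcal K\subseteq[0,1]^d$ containing $0$, and $n$ agents on a connected graph $\mathcal G$. Before the game starts, an adversary fixes a reward $f_t^i$ and a hidden *type* for every agent $i$ and step $t\le T$. There are two types:

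- *submodular*: $f_t^i$ is non-negative, monotone and DR-submodular on $[0,1]^d$;
- *concave*: $f_t^i$ is non-negative and concave on $\mathcal K$.

A convex loss bounded on $\mathcal K$ becomes a concave reward after negation and a shift.

At step $t$, agent $i$ plays $x_t^i\in\mathcal K$. It may then query stochastic gradients of $f_1^i,\dots,f_t^i$ at points of $\mathcal K$, and send one vector to each neighbor. It receives no other feedback. Its reward is $F_t(x_t^i)$, where $F_t=\frac1n\sum_j f_t^j$.

For $(\alpha,\beta)\in[0,1]^2$, let $\theta_t^j=\alpha$ if $f_t^j$ has submodular type and $\theta_t^j=\beta$ otherwise. The *$(\alpha,\beta)$-regret* of agent $i$ is
$$
\mathcal R_T^i(\alpha,\beta)=\max_{y\in\mathcal K}\ \frac1n\sum_{t=1}^T\sum_{j=1}^n\theta_t^jf_t^j(y)-\mathbb E\sum_{t=1}^TF_t(x_t^i).
$$
For $\alpha=\beta$, this is the usual $\alpha$-regret.

We compare two budgets. With *one gradient per function*, each $f_t^i$ is queried at most once. With *one gradient per step*, each agent makes at most one query at each step. Both allow $T$ queries per agent.

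### 1.1 Our contribution

For either class alone, the two budgets give the same optimal ratio. For a mixture they do not.

- **An algorithm for one gradient per function.** We describe an explicit set of *admissible* pairs and achieve regret $O(\sqrt T)$ for each of them (Theorem 1). The best common ratio is $\alpha^*=0.5419\ldots$, which improves on the ratio $1/2$ of gradient ascent.
- **A matching lower bound.** For every other pair, any algorithm with this budget has linear regret over exponentially long horizons, even with unlimited computation and communication (Theorem 2). In particular, the mixture is strictly harder than both classes.
- **No loss with one gradient per step.** The pair $(1-1/e,1)$ is attainable with regret $\widetilde O(T^{3/4})$, without knowledge of the types (Theorem 3).

| Algorithm | Types revealed | Gradients | $(\alpha,\beta)$ | Regret |
|---|---|---|---|---|
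| Gradient ascent [2, 3] | No | 1 per function | $(1/2,1/2)$ | $O(\sqrt T)$ |
| Plain or boosted gradient, by type [4, 5] | Yes | 1 per function | $(1-1/e,1)$ | $O(\sqrt T)$ |
| **Algorithm 1** | No | 1 per function | any admissible pair | $O(\sqrt T)$ |
| **Any algorithm** | No | 1 per function | any other pair | $\Omega(T)$ if $nT\le e^{c_0d}$ |
| **Algorithm 3** | No | 1 per step | $(1-1/e,1)$ | $\widetilde O(T^{3/4})$ |

*Table 1: Guarantees for mixed rewards, with our results in bold. The first two rows follow directly from inequalities in the cited papers.*

### 1.2 Related Works

**Decentralized Online Optimization.** The algorithm of [1] has regret $O(T^{4/5})$ and builds on the blocking technique of [7]. Regret $O(\sqrt T)$ with nearly optimal dependence on the network is known for convex losses [8]. Square-root regret has also been obtained for DR-submodular rewards [9, 10]. These works fix the class in advance. Our concern is the approximation ratio, and our treatment of the network is standard.

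**Monotone DR-submodular Maximization.** Gradient ascent has ratio $1/2$ [3, 11]. Averaging gradients along the segment from the origin raises the ratio to $1-1/e$ [4], following the non-oblivious local search of [12]. The framework of [5] turns such *linearization* inequalities into online algorithms. Algorithm 1 follows this pattern, with a new inequality that holds for both classes at once. The ratio $1-1/e$ cannot be improved with subexponentially many gradient queries [17], so the pair in Theorem 3 is optimal.

Our lower bound hides a random set of coordinates, as in [14–17]. The device of absorbing errors with a concave function of the total mass also appears in [17]. The new feature of our instance is that the gradient of either summand reveals the hidden set, while the gradient of their sum does not.

**Submodular Plus Concave Objectives.** The closest work is by Mitra, Feldman and Karbasi [6], who maximize $G+C$ offline, with $G$ DR-submodular and $C$ concave. For monotone $G$ and separate oracles, they approach $(1-1/e,1)$. With an oracle for the sum, they obtain $(1-1/e,1-1/e)$ if $C$ is also monotone. They obtain $(1-1/e,1/e)$ if $\mathcal K$ is down-closed and $C$ is non-negative on the whole cube. Neither sum-oracle result covers a general convex loss that is given only on $\mathcal K$. Corollary 2 settles that case. Theorem 3 uses an idea of Sviridenko, Vondrák and Ward [13]: a linear term can be added to a submodular function without any approximation loss on that term.

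## 2 Preliminaries and Notations

Norms are Euclidean. We write $D$ for the diameter of $\mathcal K$ and $\Pi$ for the projection onto $\mathcal K$. Vector inequalities and the product $\odot$ are coordinatewise. All rewards are continuously differentiable on $[0,1]^d$.

A function $f$ is *monotone* if $\nabla f\ge0$, and *DR-submodular* if $x\le x'$ implies $\nabla f(x)\ge\nabla f(x')$. A DR-submodular function is concave along non-negative directions.

**Assumption 1.** A query to $f$ at $x$ uses fresh randomness and returns $\widetilde\nabla f(x)$, with $\mathbb E\widetilde\nabla f(x)=\nabla f(x)$ and $\|\widetilde\nabla f(x)\|\le M$.

A pair $(\alpha,\beta)$ is *attainable* under a budget if, for some constants $a,\varepsilon>0$, an algorithm has $(\alpha,\beta)$-regret at most $aM(nd)^aT^{1-\varepsilon}$ for every agent on every instance.

The agents communicate over a breadth-first spanning tree. Let $\tau=2\,\mathrm{diam}(\mathcal G)+1$. They pipeline partial sums towards the root and totals away from it. The average of the vectors produced at step $t$ is then known to every agent at the start of step $t+\tau$. We use the standard bound for delayed dual averaging.

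**Lemma 1.** Let $g_1,\dots,g_T$ be any vectors of norm at most $M$, and let $\tau\ge1$ be an integer. Set $x_t=\Pi(\eta\sum_{s\le t-\tau}g_s)$ with $\eta=D/(M\sqrt{2\tau T})$. Then $\sum_t\langle g_t,y-x_t\rangle\le MD\sqrt{2\tau T}$ for all $y\in\mathcal K$.

## 3 One Gradient per Function

For $s\in[0,1)$, define
$$
h(s)=-s-\ln(1-s),\qquad \Psi_{\alpha,q}(s)=e^{1-s}\big[(1-\alpha)(1+s)+q\,h(s)\big].
$$

**Definition 1.** A pair with $0\le\alpha\le\beta\le1$ is *admissible* if some $q\in[0,1-\beta]$ satisfies
$$
e^q+\beta-\alpha\le\Psi_{\alpha,q}(s)\qquad\text{for all }s\in[0,1-q). \tag{1}
$$
A pair with $\alpha>\beta$ is admissible if $(\alpha,\alpha)$ is.

For $q=0$, condition (1) reads $\alpha+\beta\le1$, and our algorithm reduces to a plain gradient method. The following rounded values illustrate the full boundary.

| $\beta$ | $\le0.5419$ | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|
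| largest admissible $\alpha$ | 0.542 | 0.492 | 0.407 | 0.321 | 0.227 | 0 |

The two classes favor different query points. A concave reward should be queried at the current point $x$, whereas a submodular reward benefits from queries at $zx$ with $z<1$. Such queries can miss a sharp drop of a concave reward just before $x$. We protect against this drop by playing the shorter vector $px$, where $p=1-q$. The distribution of $z$ then places its mass as early as the two classes allow.

**Lemma 2.** Let $(\alpha,\beta)$ be admissible, with $\alpha\le\beta$ and $\beta>0$. There are $p\in[\beta,1]$ and a measure on $[0,1]$ of total mass $\beta$, with distribution function $W$, such that
$$
\theta f(y)-f(px)\le\int\langle\nabla f(zx),y-x\rangle\,dW(z)\qquad\text{for all }x,y\in\mathcal K. \tag{2}
$$
This holds with $\theta=\alpha$ for every $f$ of submodular type, and with $\theta=\beta$ for every $f$ of concave type.

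The function $W$ is given in closed form in Appendix A.1. If $\alpha>\beta$, we use the parameters of $(\alpha,\alpha)$. The pair $(0,0)$ is trivial.

> **Algorithm 1: Shortened Ascent** (agent $i$)
>
> **Input:** $p$ and $W$ from Lemma 2, and $\eta=D/(M\sqrt{2\tau T})$.
>
> For $t=1,\dots,T$:
> 1. Compute $x_t=\Pi(\eta\sum_{s\le t-\tau}\bar g_s)$ and play $px_t$.
> 2. Draw $z$ with distribution function $W/\beta$, and set $g_t^i=\beta\,\widetilde\nabla f_t^i(zx_t)$.
> 3. Pass $g_t^i$ to the tree, which computes $\bar g_t=\frac1n\sum_jg_t^j$.

**Theorem 1.** For every admissible pair and every agent, Algorithm 1 satisfies
$$
\mathcal R_T^i(\alpha,\beta)\le MD\sqrt{2\tau T}.
$$

**Theorem 2.** Suppose that $(\alpha,\beta)$ is not admissible. There are constants $c_0,M>0$ and an integer $m$ with the following property. Let $k$ be sufficiently large, $d=mk$, and $\mathcal K=\{x\in[0,1]^d:\sum_jx_j\le k\}$. For every network and horizon with $nT\le e^{c_0d}$, every randomized algorithm using one gradient per function, and every agent $i$, some instance satisfying Assumption 1 has
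$$
\mathcal R_T^i(\alpha,\beta)\ge c_0T.
$$
If $\alpha=\beta$, this remains true when queries are allowed anywhere in $[0,1]^d$.

**Corollary 1.** With one gradient per function, the attainable pairs are exactly the admissible ones. The largest attainable common ratio satisfies $0.5419\le\alpha^*\le0.54196$. The pair $(\alpha,1)$ is attainable only for $\alpha=0$.

**Corollary 2.** Let $F=G+C$, with $G$ of submodular type and $C$ of concave type. Suppose that only $F$ can be queried, at points of $\mathcal K$. If $(\alpha,\beta)$ is admissible, then $N$ stochastic gradients suffice to find $x\in\mathcal K$ with
$$
\mathbb EF(x)\ge\max_{y\in\mathcal K}\{\alpha G(y)+\beta C(y)\}-MD\sqrt{2/N}.
$$
Otherwise, reaching this benchmark within a sufficiently small constant requires $e^{\Omega(d)}$ exact value and gradient queries, on instances with bounded values and gradients.

The proofs are in Appendix A.

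## 4 One Gradient per Step

An agent may now ignore most of its functions and query the others many times. It does not need to identify their types. It only needs to decide whether the tangent
$$
\ell(y)=f(x)+\langle\nabla f(x),y-x\rangle
$$
at the current point $x$ is safe to use.

To decide, the agent maximizes $f-\ell$ as if $f$ were submodular. A positive value shows that $f$ is not concave, so the boosted gradient is valid. If no positive value is found and $f$ is submodular, then $\ell\ge(1-1/e)f$ up to a small error. In that case the tangent is valid for both types.

Let $\alpha_0=1-1/e$. The boosted gradient of [4] is $\nabla^{\rm b}f(x)=\int_0^1e^{z-1}\nabla f(zx)\,dz$. For $f$ of submodular type, it satisfies
$$
\alpha_0f(y)-f(x)\le\langle\nabla^{\rm b}f(x),y-x\rangle. \tag{3}
$$
One query gives the unbiased estimate $\widetilde\nabla^{\rm b}f(x)=\alpha_0\widetilde\nabla f(zx)$, where $z$ has density $e^{z-1}/\alpha_0$ on $[0,1]$.

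> **Algorithm 2: Tangent Test**
>
> **Input:** $f$, a point $x\in\mathcal K$, and an integer $N\ge3$. Set $\Delta=MD\sqrt{(\ln N)/N}$ and $\eta'=D/(2M\sqrt{2N})$.
>
> For $j=1,\dots,N$:
> 1. Set $y_j=\Pi(\eta'\sum_{l<j}a_l)$ and query $w_j=\widetilde\nabla f(x)$.
> 2. Set $a_j=\widetilde\nabla^{\rm b}f(y_j)-w_j$.
> 3. Draw $U_j$ uniformly from $[0,1]$ and set $\zeta_j=\langle\widetilde\nabla f(x+U_j(y_j-x))-w_j,\ y_j-x\rangle$.
>
> If $\frac1N\sum_j\zeta_j>2\Delta$, return a fresh $\widetilde\nabla^{\rm b}f(x)$. Otherwise, return a fresh $\widetilde\nabla f(x)$.

**Lemma 3.** Algorithm 2 makes $3N+1$ queries and returns $\hat g$ with $\|\hat g\|\le M$. For every $y\in\mathcal K$,
$$
\theta f(y)-f(x)\le\langle\mathbb E\hat g,y-x\rangle+9\Delta,
$$
where $\theta=\alpha_0$ for the submodular type and $\theta=1$ for the concave type.

> **Algorithm 3: Sample and Test** (agent $i$)
>
> **Input:** $N=\lceil\sqrt{T\ln T}\rceil$, block size $K=3N+1$, $Q=\lfloor T/K\rfloor$, $\tau'=2+\lceil(\tau-1)/K\rceil$, and $\eta=D/(M\sqrt{2\tau'Q})$.
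>
> For each block $r=1,2,\dots$:
> 1. Play $x_r=\Pi(\eta\sum_{s\le r-\tau'}\bar g_s)$ throughout the block.
> 2. Retain one local function $f$ of the block, chosen uniformly.
> 3. During block $r+1$, run Algorithm 2 on $(f,x_r)$ at one query per step.
> 4. Pass its output $g_r^i$ to the tree, which computes $\bar g_r=\frac1n\sum_jg_r^j$.

**Theorem 3.** For $T\ge50$, Algorithm 3 uses one gradient per step, and every agent satisfies
$$
\mathcal R_T^i(1-1/e,\,1)=O\Big(MD\big(T^{3/4}(\ln T)^{1/4}+\sqrt{\tau T}\big)\Big).
$$

An agent that cannot store functions may run the whole test when the selected function arrives. It then uses one gradient per function on average. The proofs are in Appendix B.

## 5 Concluding remarks

We determined the attainable ratios for unlabeled concave and submodular rewards under two budgets of the same size. Querying every function once costs a constant in the ratio, while querying a few functions many times costs nothing in the ratio.

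Three questions remain open. Theorem 2 uses noisy gradients, and we do not know the region for one exact gradient per function. We also do not know the region for two noisy gradients per function. Finally, the exponent $3/4$ in Theorem 3 may not be optimal.

## References

[1] T.-A. Nguyen, N. K. Thang, D. Trystram. One gradient Frank-Wolfe for decentralized online convex and submodular optimization. arXiv:2210.16790, 2022.

[2] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[3] L. Chen, H. Hassani, A. Karbasi. Online continuous submodular maximization. AISTATS, 2018.

[4] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. ICML, 2022.

[5] M. Pedramfar, V. Aggarwal. From linear to linearizable optimization. NeurIPS, 2024. arXiv:2405.00065.

[6] S. Mitra, M. Feldman, A. Karbasi. Submodular + concave. NeurIPS, 2021.

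[7] M. Zhang, L. Chen, H. Hassani, A. Karbasi. Online continuous submodular maximization: From full-information to bandit feedback. NeurIPS, 2019.

[8] Y. Wan et al. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173.

[9] Y. Wan, Y. Shen, D. Yu, B. Xue, M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502.

[10] Y. Lu, M. Pedramfar, V. Aggarwal. Dec-BFTRL: Square-root regret for decentralized online upper-linearizable optimization under separation access with application to continuous submodular maximization. arXiv:2608.30271.

[11] H. Hassani, M. Soltanolkotabi, A. Karbasi. Gradient methods for submodular maximization. NeurIPS, 2017.

[12] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.

[13] M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res., 2017.

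[14] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.

[15] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. ICML, 2019.

[16] L. Mualem, M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. AISTATS, 2023.

[17] M. Pedramfar, V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.

[18] M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.

## A Theoretical Analysis for Section 3

We first record some facts about (1). Fix $0\le\alpha\le\beta$ with $\beta>0$, and $0<q\le1-\beta$. Write $p=1-q$ and $\Psi=\Psi_{\alpha,q}$, and set
$$
b(s)=\frac{qs}{1-s},\qquad J(s)=s-\int_0^s(\alpha-b(z))\,dz=(1-\alpha)s+qh(s).
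$$
Then $\Psi(s)=e^{1-s}(1-\alpha+J(s))$ and $\Psi'(s)=e^{1-s}(b(s)-J(s))$. Moreover,
$$
b(s)-J(s)=s\big(q\nu(s)-(1-\alpha)\big),\qquad \nu(s)=\frac1{1-s}-\frac{h(s)}s=1+\sum_{j\ge1}\frac{j}{j+1}s^j.
$$
The function $\nu$ increases from $1$ to $\infty$, and $q\le1-\alpha$. Hence there is a unique $\sigma=\sigma(q)\in[0,1)$ with $q\nu(\sigma)=1-\alpha$. We have $b\le J$ on $[0,\sigma]$ and $b\ge J$ on $[\sigma,1)$. In particular, $\sigma$ minimizes $\Psi$.

**Claim 1.** Condition (1) holds if and only if $\sigma\ge p$ or $\Psi(\sigma)\ge e^q+\beta-\alpha$.

*Proof of claim.* The case $\sigma<p$ is immediate. If $\sigma\ge p$, then $J(p)\ge b(p)=p$. For $s<p$, it follows that
$$
\Psi(s)\ge\Psi(p)\ge e^q(1+p-\alpha)\ge e^q+\beta-\alpha. \qquad\square
$$

### A.1 Proof of Theorem 1

*Proof of Lemma 1.* The point $x_t^+=\Pi(\eta\sum_{s\le t}g_s)$ maximizes $\sum_{s\le t}\langle g_s,x\rangle-\|x\|^2/(2\eta)$ over $\mathcal K$. Induction on $T$ gives $\sum_t\langle g_t,y-x_t^+\rangle\le\|y\|^2/(2\eta)$ for all $y\in\mathcal K$. Since $\Pi$ is non-expansive, $\|x_t^+-x_t\|\le\eta\tau M$. The total is at most $D^2/(2\eta)+\eta\tau M^2T=MD\sqrt{2\tau T}$. $\square$

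**Lemma 4.** Let $\alpha\le\beta$ and $\beta>0$. Suppose that $q\in[0,1-\beta]$ satisfies (1), and let $p=1-q$. There is a non-decreasing, right-continuous $W$ on $[0,1]$ with $W(0)=0$ and $W(1)=\beta$, such that
$$
(1-s)W(s)\le qs\quad(s<p), \tag{4}
$$
$$
W(s)+\int_0^s(\alpha-W(z))\,dz\le\min(s,p)\quad(s\le1). \tag{5}
$$

*Proof.* If $q=0$, then $\alpha+\beta\le1$, and we put all the mass at $1$. Let $q>0$. We first construct a continuous non-decreasing $V$ that satisfies (4) and (5), with $V(0)=0$ and $V(1)\ge\beta$.

Suppose that $\sigma\ge p$. Take $V=b$ on $[0,p]$ and $V=p$ on $[p,1]$. Then (4) is an equality. On $[0,p]$, inequality (5) is $b\le J$. Beyond $p$, its left side has derivative $\alpha-p\le0$.

Suppose that $\sigma<p$. Take
$$
V(s)=\begin{cases}
b(s),&0\le s\le\sigma,\\
e^{s-1}\Psi(\sigma)-(1-\alpha),&\sigma\le s\le p,\\
\alpha+e^{s-1}(\Psi(\sigma)-e^q),&p\le s\le1.
\end{cases}
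$$
The pieces agree at $p$, and they agree at $\sigma$ because $b(\sigma)=J(\sigma)$. By (1), $V$ is non-decreasing and $V(1)\ge\beta$.

Inequality (5) holds on $[0,\sigma]$, with equality at $\sigma$. Equality persists afterwards, since $V'+\alpha-V$ equals $1$ on $(\sigma,p)$ and $0$ on $(p,1)$. For $s\in[\sigma,p]$, we have
$$
V(s)\le e^{s-1}\Psi(s)-(1-\alpha)=J(s)\le b(s),
$$
which gives (4).

In both cases, set $W=\min(V,\beta)$. This preserves (4). Once $W$ reaches $\beta$, the left side of (5) has derivative $\alpha-\beta\le0$, so (5) is preserved too. $\square$

**Lemma 5.** Let $W$ be as in Lemma 4, and let $\varphi$ be non-negative, concave and $C^1$ on $[0,1]$. Then
$$
\int\big(\varphi(z)+(1-z)\varphi'(z)\big)\,dW(z)\le\varphi(p). \tag{6}
$$
If $\varphi$ is also non-decreasing, then
$$
\int(\varphi+\varphi')\,dW\le\varphi(p)+(\beta-\alpha)\varphi(1)
\qquad\text{and}\qquad
\int\varphi'\,dW\le\varphi(p). \tag{7}
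$$

*Proof.* Let $\mu=-d\varphi'$, which is a non-negative measure. Then
$$
\begin{aligned}
\varphi(z)&=\varphi(0)(1-z)+\varphi(1)z+\int(\min(z,s)-sz)\,d\mu(s)\\
&=\varphi(0)+\varphi'(1)z+\int\min(z,s)\,d\mu(s).
\end{aligned}
$$
Both formulas may be differentiated in $z$, taking $\mathbf 1[z\le s]$ as the derivative of $\min(z,s)$. By linearity, it suffices to check the elementary functions that appear in them.

For (6), use the first formula. The functions $1-z$ and $z$ give $0\le q$ and $\beta\le p$. The function $\min(z,s)-sz$ gives $(1-s)W(s)\le\min(s,p)-sp$. This is (4) when $s<p$, and it follows from $W\le\beta\le p$ otherwise.

For (7), use the second formula. Non-negative constants satisfy both inequalities. Consider $\min(z,s)$ with $s\le1$, which includes the function $z$. Since $\int\min(z,s)\,dW(z)=\int_0^s(\beta-W(z))\,dz$, the first inequality is exactly (5). The second reads $W(s)\le\min(s,p)$. It follows from (4) when $s<p$, because then $q\le1-s$, and from $W\le p$ otherwise. $\square$

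*Proof of Lemma 2.* Let $\varphi(z)=f(zx)$ and $Y=f(y)$. If $f$ has concave type, then
$$
\langle\nabla f(zx),y-x\rangle=\langle\nabla f(zx),y-zx\rangle-(1-z)\varphi'(z)\ge Y-\varphi(z)-(1-z)\varphi'(z).
$$
Integrating and applying (6) proves (2).

Now let $f$ have submodular type. Set $\xi(z)=f(y+z\,x\odot(\mathbf 1-y))$, using the comparison point familiar from measured continuous greedy [18]. Both $\varphi$ and $\xi$ are concave and non-decreasing, and $\xi(0)=Y$. The argument of $f$ in $\xi(z)$ exceeds $zx$ by $y\odot(\mathbf 1-zx)$, which lies between $0$ and $y$. Therefore
$$
0\le\xi(z)-\varphi(z)\le\langle\nabla f(zx),y\rangle. \tag{8}
$$

For a threshold $\kappa\ge0$, split $\varphi=\varphi_1+\varphi_2$, where
$$
\varphi_1(z)=\varphi(0)+\int_0^z(\varphi'-\kappa)^+,\qquad \varphi_2(z)=\int_0^z\min(\varphi',\kappa).
$$
Both parts are non-negative, non-decreasing, concave and $C^1$. If $\varphi(1)\le Y$, take $\kappa=0$. Otherwise, since $\varphi(0)\le Y$, continuity provides $\kappa>0$ with $\varphi_1(1)=Y$. In either case $\varphi_1(1)\le Y$.

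We claim that $\xi\ge Y+\varphi_2$. For $\kappa=0$, this is the monotonicity of $\xi$. For $\kappa>0$, choose $s_0\in[0,1]$ with $\varphi'\ge\kappa$ on $[0,s_0)$ and $\varphi'\le\kappa$ on $(s_0,1]$. On $[s_0,1]$ we have $\varphi_1=Y$, so $Y+\varphi_2=\varphi\le\xi$. On $[0,s_0]$, the function $Y+\varphi_2$ is affine and is at most $\xi$ at both endpoints. Concavity of $\xi$ proves the claim.

Together with (8), the claim gives
$$
\langle\nabla f(zx),y-x\rangle\ge\xi-\varphi-\varphi'\ge Y-\varphi_1-\varphi_1'-\varphi_2'.
$$
By (7), the integral of the right side against $dW$ is at least
$$
\beta Y-\varphi_1(p)-(\beta-\alpha)\varphi_1(1)-\varphi_2(p)\ge\alpha Y-f(px). \qquad\square
$$

*Proof of Theorem 1.* Since rewards are non-negative, it suffices to treat $\alpha\le\beta$. All agents compute the same $x_t$, which depends only on earlier randomness. Hence $\mathbb E[g_t^j\mid x_t]=\int\nabla f_t^j(zx_t)\,dW(z)$. For every fixed $y\in\mathcal K$, Lemma 2 yields
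$$
\frac1n\sum_j\theta_t^jf_t^j(y)-\mathbb EF_t(px_t)\le\mathbb E\langle\bar g_t,y-x_t\rangle.
$$
Sum over $t$ and apply Lemma 1. $\square$

### A.2 Proof of Theorem 2

We construct the instance in one variable, then in two variables, and finally in $d$ variables.

A *profile* consists of concave $C^\infty$ functions $g,c$ on $[0,\infty)$ and numbers $G^*,C^*$ with the following properties:

- **(P1)** $g(0)=c(0)=0$, $g'\ge0$, $c(1)\ge0$, $G^*\ge g(1)$ and $C^*\ge0$;
- **(P2)** $g(v)+g'(v)+c(v)+(1-v)c'(v)=G^*+C^*$ for all $v$;
- **(P3)** on $[1,\infty)$, $g'(v)=e^{1-v}$ and $c$ is affine.

Its *gap* is $\gamma=\alpha G^*+\beta C^*-\max_{[0,1]}(g+c)$.

**Lemma 6.** Every non-admissible pair has a profile with positive gap.

*Proof.* We first reduce to $\alpha\le\beta$ and $0<\beta<1$. If $\alpha>\beta$, take a profile for $(\alpha,\alpha)$ and replace $(G^*,C^*)$ by $(G^*+C^*,0)$. The admissible set is closed, by compactness of the range of $q$. Thus a pair with $\beta=1$ can be scaled down slightly and remain non-admissible, and a profile for the smaller pair also serves the original one. Finally, $(0,0)$ is admissible.

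For $\sigma\in(0,1)$ and $\lambda\ge0$, put $E=e^{1-\sigma}$. Define $g$ and $c$ by $g(0)=c(0)=0$ and
$$
g'(v)=e^{1-\max(v,\sigma)},\qquad c'(v)=\lambda+E\sigma+E\ln(1-\min(v,\sigma)).
$$
Set $G^*=E(1+\sigma)-1$ and $C^*=1+\lambda$. Comparing derivatives and values at $0$ gives
$$
g+g'=E(1+\min(v,\sigma)),\qquad c+(1-v)c'=\lambda+E(\sigma-\min(v,\sigma)).
$$
In particular, $g(1)=G^*$ and $c(1)=\lambda$. So all the requirements of a profile hold, except smoothness at $\sigma$. For $p=1-q\in[\sigma,1]$, we have
$$
(g+c)(p)=E(1+\sigma)-e^q+\lambda p+qEh(\sigma),\qquad (g+c)'(p)=e^q+\lambda-Eh(\sigma). \tag{9}
$$

We now choose the parameters. By Claim 1, every $q\in(0,1-\beta]$ satisfies
$$
\sigma(q)<1-q\qquad\text{and}\qquad\Psi_{\alpha,q}(\sigma(q))<e^q+\beta-\alpha.
$$
Let $\lambda(q)=e^{1-\sigma(q)}h(\sigma(q))-e^q$. This function is continuous. It tends to $\infty$ as $q\to0$, because $\sigma(q)\to1$. If $\lambda(1-\beta)\ge0$, choose $q=1-\beta$. Otherwise, choose $q$ with $\lambda(q)=0$.

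Set $\sigma=\sigma(q)$ and $\lambda=\lambda(q)$. In both cases $\lambda\ge0$, which forces $\sigma>0$, and $(\beta-p)\lambda=0$. By (9), the point $p$ maximizes the concave function $g+c$, and
$$
\gamma=e^q+\beta-\alpha-\Psi_{\alpha,q}(\sigma)+(\beta-p)\lambda>0.
$$

To obtain smoothness, keep $\lambda$ fixed and average $(g,c,G^*)$ over the parameter $\sigma$, using a $C^\infty$ density $\omega$ supported near its chosen value. Concavity and (P1)–(P3) are preserved. The gap remains positive if the support is small enough. The averaged functions are smooth, since
$$
g''(v)=-e^{1-v}\int_0^v\omega(s)\,ds,\qquad c''(v)=-\frac1{1-v}\int_v^\infty e^{1-s}\omega(s)\,ds,
$$
where the last expression is read as $0$ beyond the support of $\omega$. $\square$

**Lemma 7.** Fix a profile and $\delta\in(0,1)$. Let $\rho=1-\delta$ and $\Phi(s)=g(s)+c(s)+\delta(1-e^{-s})$. There are $\epsilon>0$ and functions $G,C$ on $[0,\rho]\times[0,\infty)$, with locally Lipschitz gradients, such that:

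1. $G$ is non-negative, monotone and DR-submodular;
2. $C$ is concave, and $C(u,v)\ge0$ whenever $u+v\le1$;
3. $G(\rho,0)\ge\rho G^*$ and $C(\rho,0)=\rho C^*$;
4. $G(u,v)+C(u,v)=\Phi(u+v)$ whenever $u\le\epsilon$ and $v\le\rho$.

*Proof.* Define
$$
C(u,v)=uC^*+(1-u)\,c\Big(\frac v{1-u}\Big).
$$
The perspective of a concave function is concave, and $c\ge0$ on $[0,1]$. This proves the statements about $C$.

Next, consider the smooth function
$$
\Lambda(u,v)=(g+c)(u+v)-uG^*-(1-u)g(v)-C(u,v).
$$
We have $\Lambda(0,v)=0$, and (P2) gives $\Lambda_u(0,v)=0$. By concavity and (P3),
$$
\Lambda_{uu}(0,v)=g''(v)+(1-v^2)c''(v)\le0.
$$

Let $\chi$ be smooth and non-increasing, equal to $1$ on $[0,\rho]$ and to $0$ on $[1,\infty)$. Put $A(u,v)=\chi(v)\Lambda_u(u,v)$. Then $A$ is smooth with compact support, $A(0,\cdot)=0$, and $A_u(0,\cdot)\le0$. Hence there is a constant $B$ such that, for every $\epsilon\le\rho$ and $u\le\epsilon$,
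$$
|A|,\ |A_v|,\ |A_{vv}|\le B\epsilon\qquad\text{and}\qquad A_u\le B\epsilon.
$$

Set $H(u,v)=\int_0^uA(\min(t,\epsilon),v)\,dt$. This function has a Lipschitz gradient, is smooth off the line $u=\epsilon$, and vanishes for $v\ge1$. Its first partial derivatives are at least $-B\epsilon$. Its second partial derivatives are at most $B\epsilon$.

Choose $\epsilon$ with $B\epsilon\le\delta e^{-2}$. Let $\bar g(v)=\int_0^v\chi g'$, and define
$$
G(u,v)=\big[uG^*+(1-u)\bar g(v)\big]+\big[H(u,v)+\delta(1-e^{-u-v})\big].
$$
The first bracket has gradient $\big(G^*-\bar g(v),\,(1-u)\chi(v)g'(v)\big)$. Both entries are non-negative, since $\bar g\le g(1)\le G^*$. Both are non-increasing in $u$ and in $v$.

In the second bracket, for $v\le1$, the exponential term has first partial derivatives at least $\delta e^{-2}$ and second partial derivatives at most $-\delta e^{-2}$. It therefore compensates for $H$. For $v\ge1$, we have $H=0$. So the second bracket is also monotone and DR-submodular.

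Both brackets vanish at the origin, so they are non-negative. This proves items 1 and 3. If $u\le\epsilon$ and $v\le\rho$, then $\bar g=g$ and $H=\Lambda$, which proves item 4. $\square$

*Proof of Theorem 2.* Take a profile with gap $\gamma>0$, and apply Lemma 7 with $\delta(1+G^*+C^*)\le\gamma/2$. Let $m=\lceil2/\epsilon\rceil$. Let $L$ bound the absolute values of $G$, $C$, $\Phi(u+v)$ and their first partial derivatives on $[0,\rho]\times[0,m]$.

**The rewards.** Divide the $d=mk$ coordinates into $k$ groups of size $m$. Form a set $S$ by choosing one coordinate uniformly and independently from each group. Put
$$
u(x)=\frac\rho k\sum_{j\in S}x_j,\qquad v(x)=\frac\rho k\sum_{j\notin S}x_j,
$$
and let $G_S(x)=G(u(x),v(x))$ and $C_S(x)=C(u(x),v(x))$. These functions have submodular and concave type, respectively. Independent fair coins set each $f_t^i$ to $G_S$ or $C_S$.

Call $x\in\mathcal K$ *good* if $u(x)\le\epsilon$. At a good point, the value and gradient of $\frac12(G_S+C_S)$ equal those of
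$$
F^0(x)=\tfrac12\Phi\Big(\frac\rho k\sum_jx_j\Big),
$$
which does not depend on $S$. For fixed $x\in\mathcal K$, the quantity $u(x)$ is an average of $k$ independent variables in $[0,1]$, and its mean is at most $1/m\le\epsilon/2$. Hoeffding's inequality gives
$$
\Pr_S[x\text{ is not good}]\le e^{-k\epsilon^2/2}. \tag{10}
$$

**The oracle.** To answer a query to $f$ at $x$, draw a coordinate $j$ uniformly. Then draw $Z\in\{-1,1\}$ with mean $k\,\partial_jf(x)/L$, and return $mLZe_j$. The answer is unbiased and has norm $M=mL$. Its law is an affine function of $\nabla f(x)$.

**The coupling.** We allow all agents to share all their information. Condition on $S$, on the algorithm's random seed, and on all previous answers. The next function to be queried has not been queried before, so its coin is still fair. Since the law is affine, the answer is distributed as if the function were $\frac12(G_S+C_S)$. At a good point, it is therefore distributed as if the function were $F^0$.

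Consider a reference run in which every query is answered using $F^0$. This run is independent of $S$. It can be coupled with the real run so that the two agree until a query is made at a point that is not good. It contains at most $2nT$ queries and decisions. By (10), with probability at least $1-2nTe^{-k\epsilon^2/2}$, all these points are good and the two runs coincide.

**The regret.** The coins of step $t$ are independent of $(S,x_t^i)$. Hence
$$
\mathbb EF_t(x_t^i)=\tfrac12\mathbb E(G_S+C_S)(x_t^i)\le\tfrac12\Big(\max_{[0,1]}(g+c)+\delta\Big)+2LnTe^{-k\epsilon^2/2}.
$$
The comparator $y=\mathbf 1_S$ has expected benchmark value at least $\frac\rho2(\alpha G^*+\beta C^*)$ per step. If $nT\le e^{k\epsilon^2/4}$ and $k$ is large, the expected regret is at least
$$
T\big(\gamma/4-2Le^{-k\epsilon^2/4}\big)\ge\gamma T/8.
$$
Some fixed choice of $S$ and of the coins has at least this regret. Take $c_0=\min\{\gamma/8,\ \epsilon^2/(4m)\}$.

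**Queries in the whole cube.** Let $\alpha=\beta$. By (P2) at $v=1$, we may reset $G^*=g(1)+1$ and $C^*=c(1)$ without changing the gap. By (P3), we then have $g(v)\uparrow G^*$ as $v\to\infty$, and $C(u,v)=c(u+v)$ for $v\ge1$.

Take $\delta\le1/5$, and choose $v_0\ge1$ with $g(v_0)\ge G^*-\delta$. Repeat the construction of Lemma 7 with $\chi=1$ on $[0,v_0]$ and $\chi=0$ on $[v_0+1,\infty)$. Choose $\epsilon$ with $B\epsilon\le\delta e^{-v_0-2}$ and $\epsilon G^*\le\delta$. The same proof applies, because $\bar g\le G^*$ still holds. Item 4 now holds for all $v\le v_0$.

Let $\pi$ be smooth, concave and non-decreasing, equal to the identity up to $G^*-2\delta$ and constant from $G^*-\delta$ on. Then $\pi\circ G$ is non-negative, monotone and DR-submodular. Write $\hat g(s)=g(s)+\delta(1-e^{-s})$. We claim that
$$
\pi(G(u,v))+C(u,v)=\pi(\hat g(u+v))+c(u+v)\qquad\text{if }u\le\epsilon\text{ or }v\ge v_0. \tag{11}
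$$
There are three cases.

- If $u\le\epsilon$ and $v\le1$, both arguments of $\pi$ are at most $G^*-1+3\delta\le G^*-2\delta$. So (11) is item 4.
- If $u\le\epsilon$ and $1\le v\le v_0$, then $C(u,v)=c(u+v)$, and item 4 makes the two arguments equal.
- If $v\ge v_0$, then $C(u,v)=c(u+v)$, and both arguments are at least $G^*-\delta$.

Replace $G$ by $\pi\circ G$, and $\Phi$ by $\pi\circ\hat g+c$. Call a point of the cube good when the condition in (11) holds, and take $m\ge2(v_0+1)/\epsilon$. The sum $u(x)+v(x)$ does not depend on $S$. If it is at least $v_0+1$, the point is always good. Otherwise $\mathbb Eu(x)\le\epsilon/2$, and (10) holds.

The new $\Phi$ is no larger than the old one, and the comparator value satisfies $\pi(G(\rho,0))\ge\rho G^*-2\delta$. For sufficiently small $\delta$, the coupling and the regret estimate therefore apply as before. $\square$

### A.3 Proof of the corollaries

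*Proof of Corollary 1.* Theorem 1 shows that admissible pairs are attainable. Theorem 2, with $n=1$, $T=\lfloor e^{c_0d}\rfloor$ and $d\to\infty$, excludes the other pairs. If $\beta=1$, then $q=0$, so (1) forces $\alpha=0$.

For the numerical bounds, let $\sigma=0.827$. Then $h(\sigma)=0.927463\ldots$ and $\nu(\sigma)=4.65886\ldots$

For $\alpha=\beta=0.5419$, take $q=(1-\alpha)/\nu(\sigma)=0.098328\ldots$ The point $\sigma$ minimizes $\Psi_{\alpha,q}$, and $\Psi_{\alpha,q}(\sigma)>1.1034>e^q$. So this pair is admissible.

Conversely, use the construction of Lemma 6 with this $\sigma$ and $\lambda=0$. By (9), $g+c$ is maximized at $p=\sigma-\ln h(\sigma)=0.902301\ldots$, and
$$
\frac{\max(g+c)}{G^*+C^*}=1-\frac{p\,h(\sigma)}{1+\sigma}<0.54196.
$$
After smoothing, this profile has positive gap for $\alpha=\beta=0.54196$. The proof of Theorem 2 needs nothing else. $\square$

*Proof of Corollary 2.* Add inequality (2) for $G$ and for $C$. The resulting right side involves only $\nabla F$. Run Algorithm 1 on $F$ for $N$ steps with one agent, and return a uniformly chosen decision. Lemma 1 with $\tau=1$ gives the stated bound.

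For the converse, take $F=G_S+C_S$. At good points, its exact value and gradient equal those of $2F^0$. By (10) and the same reference run, an algorithm making at most $e^{k\epsilon^2/4}$ queries returns a good point with probability $1-o(1)$. Such a point falls short of the benchmark by at least $\gamma/2$. $\square$

## B Theoretical Analysis for Section 4

For completeness, we derive (3). By (8), $\langle\nabla f(zx),y-x\rangle\ge f(y)-\varphi(z)-\varphi'(z)$. Multiply by $e^{z-1}$ and integrate, using
$$
\int_0^1e^{z-1}(\varphi+\varphi')\,dz=f(x)-f(0)/e\le f(x).
$$

We use the Azuma–Hoeffding inequality in the following form. Consider $N$ adapted variables in $[-R,R]$. Their average exceeds the average of their conditional means by more than $R\sqrt{(\ln N)/N}$ with probability at most $N^{-1/2}$. The same bound holds for the lower tail.

### B.1 Proof of Lemma 3

The query count and the norm bound are immediate. Let $\bar\zeta=\frac1N\sum_j\zeta_j$, and let $\mathbb E_j$ denote expectation given the first $j-1$ iterations. We have $|\zeta_j|\le2MD$ and
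$$
\mathbb E_j\zeta_j=f(y_j)-\ell(y_j).
$$

**Concave type.** Here $\mathbb E_j\zeta_j\le0$, so $\Pr[\bar\zeta>2\Delta]\le N^{-1/2}$. Consequently $\|\mathbb E\hat g-\nabla f(x)\|\le2M/\sqrt N$. Concavity gives
$$
f(y)-f(x)\le\langle\nabla f(x),y-x\rangle\le\langle\mathbb E\hat g,y-x\rangle+2\Delta.
$$

**Submodular type.** Fix $y\in\mathcal K$, and let $\Gamma=\alpha_0f(y)-\ell(y)$. Then $\Gamma\le f(y)-\ell(y)\le2MD$. Applying (3) on the event $\bar\zeta>2\Delta$, we get
$$
\alpha_0f(y)-f(x)-\langle\mathbb E\hat g,y-x\rangle\le\Gamma\cdot\Pr[\bar\zeta\le2\Delta]. \tag{12}
$$
If $\Gamma\le9\Delta$, we are done. Suppose that $\Gamma>9\Delta$.

The variables $X_j=\zeta_j+\langle a_j,y-y_j\rangle$ satisfy $|X_j|\le4MD$. By (3) at $y_j$,
$$
\mathbb E_jX_j=f(y_j)+\langle\nabla^{\rm b}f(y_j),y-y_j\rangle-\ell(y)\ge\Gamma.
$$
Thus $\frac1N\sum_jX_j\ge\Gamma-4\Delta$ with probability at least $1-N^{-1/2}$. Lemma 1, with delay $1$ and norm bound $2M$, gives
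$$
\frac1N\sum_j\langle a_j,y-y_j\rangle\le2MD\sqrt{2/N}\le3\Delta.
$$
Hence $\bar\zeta\ge\Gamma-7\Delta>2\Delta$ with probability at least $1-N^{-1/2}$. The right side of (12) is then at most $2MD/\sqrt N\le2\Delta$. $\square$

### B.2 Proof of Theorem 3

For $T\ge50$, we have $N\ge3$ and $K\le T$. Each test takes $K$ queries, so it fits in one block. The test for block $r$ ends at step $(r+1)K$, and $\bar g_r$ is known at the start of step $(r+1)K+\tau$. By the choice of $\tau'$, this is no later than the start of block $r+\tau'$. The algorithm is therefore well defined. A test that would end after step $T$ affects no decision, and we complete it only for the analysis.

Fix $y\in\mathcal K$ and a full block $r$. The selected functions are uniform in the block and independent of $x_r$. Lemma 3 gives
$$
\sum_{t\in\text{block }r}\Big(\frac1n\sum_j\theta_t^jf_t^j(y)-\mathbb EF_t(x_r)\Big)\le K\,\mathbb E\langle\bar g_r,y-x_r\rangle+9K\Delta.
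$$
Sum over the $Q$ full blocks, and apply Lemma 1 with delay $\tau'\le3+\tau/K$. Fewer than $K$ steps remain, and each contributes at most $MD$. We obtain
$$
\mathcal R_T^i(1-1/e,1)\le MD\Big(\sqrt{2(3K+\tau)T}+9T\sqrt{\frac{\ln N}N}+K\Big).
$$
Substituting $N=\lceil\sqrt{T\ln T}\rceil$ and $K=3N+1$ proves the theorem. $\square$
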